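\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sg}{Sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Spectrum of Kendall's correlation matrix under arbitrary heterogeneity and its application}
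\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the spectrum of Kendall's correlation matrix of $p$ independent components observed $n$ times, when every entry of the data matrix may have its own distribution. Shevade and Bhattacharjee obtained the limiting spectral distribution for $p/n\to0$ under a symmetry condition and two trace conditions. We remove all three conditions and the restriction on $p/n$, and we allow weak serial dependence. The empirical spectral distribution is approximated by an explicit deterministic law, with an error of order $1/\min(n,p)$ in the Stieltjes transform. Each individual eigenvalue, including the extreme ones, is asymptotically equal to the corresponding quantile of this law.

Under the symmetry condition, we give necessary and sufficient conditions for a limit to exist and for it to be semi-circular. As an application, we estimate the limit from the data and obtain a test of independence that is consistent under unknown heterogeneity.
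\end{abstract}

\section{Introduction}\label{sec:intro}

Correlation matrices built from ranks need no moment assumptions, and their eigenvalues are a standard tool for detecting dependence in high dimensions. To use this tool one has to know what the eigenvalues look like when the components are independent.

For a Hermitian $p\times p$ matrix $H$ with eigenvalues $\lambda_1(H)\le\dots\le\lambda_p(H)$, the empirical spectral distribution (ESD) is the uniform distribution $\nu^H$ on these eigenvalues. We write $F^H$ for its distribution function and $D(H)$ for the diagonal part of $H$. A non-random weak limit of ESDs is called a limiting spectral distribution (LSD). Let $X=(X_{ki})$ be a $p\times n$ data matrix with $p,n\ge2$, and put $d=\binom n2$ and $[p]=\{1,\dots,p\}$. With the convention $\Sg(0)=0$, Kendall's correlation matrix $\bT=(T_{kl})$ is given by
\[
T_{kl}=s_k^\top s_l,\qquad s_k=d^{-1/2}\big(\Sg(X_{ki}-X_{kj})\big)_{i<j}\in\bR^d .
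\]

Most of what is known concerns i.i.d.\ observations. For continuous data with independent components, Bandeira et al.\ \cite{BLR} found the LSD when $p/n\to\theta\in(0,\infty)$, and Bousseyroux et al.\ \cite{BES} found it when $p$ is of order $n^2$. In the proportional regime, Bao \cite{Bao} and Li et al.\ \cite{LWL} obtained the fluctuations of the largest eigenvalue and of linear spectral statistics, and Li et al.\ \cite{LWW} treated dependent components. D\"ornemann et al.\ \cite{DFH} allowed ties, for $p/n\to\theta\in[0,\infty)$.

The closest work to ours is that of Shevade and Bhattacharjee \cite{SB}, who considered independent entries that need not be identically distributed. Their Theorem 1 gives the moments of the LSD of $\sqrt{n/p}\,(\bT-D(\bT))$ for $p/n\to0$. It requires the symmetry $\bP(X_{ki}>X_{kj})=\bP(X_{ki}<X_{kj})$, the convergence of an averaged trace at rate $o(1/\max(\sqrt{np},n/p))$ (their Assumption G1), and the convergence of a trace expression for every non-crossing pairing (their Assumption G2). The symmetry condition excludes trends, seasonal effects and level shifts. They leave open the regimes $p/n\not\to0$ and the justification of a data-driven calibration.

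Our main result, Theorem~\ref{thm:main}, approximates the ESD with no condition on the distributions of the entries and no relation between $p$ and $n$. It is non-asymptotic, and entries in the same row may be weakly dependent. Theorem~\ref{thm:eig} strengthens the conclusion from the ESD to each single eigenvalue, in the same generality. In the setting of \cite{SB}, Theorem~\ref{thm:sym} shows that G1 is not needed and replaces G2 by a necessary and sufficient condition. Example~\ref{ex:asym} shows that without symmetry the limit is no longer determined by the variances of the $T_{kl}$, so a new description of it is required.

The equations that define our approximation are of a type known for non-centered Gram matrices; see Hachem et al.\ \cite{HLN}, who also study the associated log-determinant. Zhuang et al.\ \cite{ZZXS} exclude eigenvalues outside the support in proportional dimensions, for affine images of vectors with independent coordinates. The vectors $s_k$ are not of this form. Louart \cite{Lou} allows general independent vectors and gives bounds at a fixed spectral parameter, in terms of the sizes of their second-moment matrices. Such bounds do not resolve the scale $\sqrt{p/n}\to0$ and do not locate individual eigenvalues.

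Instead of Hoeffding's decomposition and the moment method, we use a Poincar\'e inequality for quadratic functions of $s_k$ to estimate the logarithm of the characteristic polynomial. Several ingredients are adapted from elsewhere: the proof of the convex Poincar\'e inequality \cite{BLM}, Lindeberg's replacement method \cite{Cha}, interpolation with self-consistently chosen fields \cite{BM}, enlargement by tensor products \cite{HT,BBH}, and the use of the Earle--Hamilton theorem for self-consistent equations \cite{HRS}. Estimates for quadratic forms in $s_k$ appear in \cite{Bao} for i.i.d.\ continuous data, and sectorial spectral parameters appear in \cite{Lou}.

Section~\ref{sec:results} states the results and gives examples. Section~\ref{sec:test} applies them to testing independence. The proofs are in Section~\ref{sec:proofs}.

\section{Approximation of empirical spectral distributions}\label{sec:results}

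The law of the data may change with $(p,n)$. The two main theorems use only the following assumption.

\medskip
\noindent\textbf{Assumption 1.} The rows of $X$ are independent. There is $K\ge1$ such that, for every $k$ and every bounded measurable function $f$ of the $k$-th row,
\[
\Var(f)\le K\sum_{i=1}^n\bE\Var\big(f\mid X_{kj},\,j\ne i\big).
\]

\begin{remark}
If the entries of $X$ are independent, as in \cite{SB}, then Assumption 1 holds with $K=1$ whatever their distributions. This is the Efron--Stein inequality. Example~\ref{ex:serial} gives serially dependent rows that satisfy the assumption.
\end{remark}

Let $m_k$ and $\Sigma_k$ be the mean and the covariance matrix of $s_k$, and let $M$ be the $d\times p$ matrix with columns $m_k$. For a non-random real symmetric $p\times p$ matrix $A$, put
\[
H=A+\bT-D(\bT),\qquad B=A-\bE D(\bT).
\]
The two main choices are $A=0$ and the centering $A=-\bE(\bT-D(\bT))$. They coincide under the symmetry condition of \cite{SB}. For $z$ in the upper half-plane $\bC^+$, consider the following equations in $g,h\in\bC^p$:
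\begin{equation}\label{eq:system}
\begin{gathered}
g_k=-(\bL^{-1})_{kk},\qquad h_k=-\tr\big[(0\oplus\Sigma_k)\bL^{-1}\big],\qquad k\in[p],\\
\text{where}\quad \bL=\begin{pmatrix}z-B+\diag(h)&M^\top\\ M&I_d+\sum_l g_l\Sigma_l\end{pmatrix}.
\end{gathered}
\end{equation}

We write $S_\nu(z)=\int(\lambda-z)^{-1}\nu(d\lambda)$ for the Stieltjes transform, $L$ for the L\'evy distance, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of $L^2(\bP)$. Let
\[
\kappa=\max\big(1,\sqrt{n/p}\big),\qquad \beta=\beta(z)=\frac{8K(1+\|A\|+|z|)}{n(\im z)^2},
\]
and let $\nu^{[\kappa]}$ be the image of a measure $\nu$ under $\lambda\mapsto\kappa\lambda$.

\begin{theorem}\label{thm:main}
Suppose Assumption 1 holds. The following statements are true for all $p,n\ge2$, with an absolute constant $C$.
\begin{enumerate}
\item[(a)] For each $z\in\bC^+$, the system \eqref{eq:system} has exactly one solution with $\im g_k>0$ and $\im h_k\ge0$ for all $k$. It is the limit of the iteration of \eqref{eq:system} started at $g=h=0$. There is a probability measure $\mu$ on $\bR$ with $S_\mu=p^{-1}\sum_kg_k$.
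\item[(b)] For each $z\in\bC^+$,
\[
\big\|S_{\nu^H}(z)-S_\mu(z)\big\|_2\le\frac{C}{\im z}\Big(\beta+\sqrt{\beta/p}\Big).
\]
\item[(c)] Let $A=0$ or $A=-\bE(\bT-D(\bT))$. If $(K/\min(n,p))^{1/6}\le\eps\le1$, then
\[
\bP\Big(L\big(\nu^{\kappa H},\mu^{[\kappa]}\big)>C\eps\Big)\le C\eps^{-1}e^{-p\eps^2/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:as}
Let $K$ be fixed and $\min(n,p)\to\infty$. For the two choices of $A$ in (c), the L\'evy distance tends to $0$ in probability. Hence $\kappa H$ has an LSD if and only if $\mu^{[\kappa]}$ converges weakly, and the limits agree. The convergence is almost sure along any sequence of dimensions for which $\sum e^{-cp}<\infty$ for all $c>0$. This holds if the sequence is indexed by $p$, or by $n$ with $p/\log n\to\infty$. It is weaker than the summability of $p^{-2}$, on which the proof of almost sure convergence in \cite{SB} rests.
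\end{remark}

\begin{remark}
For $A=0$ and fixed $K$ and $z$, part (b) at the point $z/\kappa$ gives
\[
\big\|S_{\nu^{\kappa H}}(z)-S_{\mu^{[\kappa]}}(z)\big\|_2=O\big(1/\min(n,p)\big),
\]
uniformly over the distributions of the data. When $p$ and $n$ are proportional, this is already the order of the fluctuations of linear spectral statistics for i.i.d.\ continuous data \cite{LWL}.
\end{remark}

Convergence of the ESD leaves $o(p)$ eigenvalues uncontrolled, and under heterogeneity some of them may lie far from the others. The measure $\mu$ predicts these too. Define
\[
\gamma_j=\inf\Big\{x:\mu((-\infty,x])\ge\frac{j-1/2}{p}\Big\},\qquad \tau(x)=\sqrt{\frac{(1+\|A\|+|x|)\,p}{n}}+\frac pn .
\]

\begin{theorem}\label{thm:eig}
Suppose Assumption 1 holds with $K$ fixed. Let $p\to\infty$, with $n\ge2$ and $A$ depending on $p$ in any way. Then, for every $\eps>0$,
\[
\max_{j\in[p]}\bP\big(|\lambda_j(H)-\gamma_j|>\eps\,\tau(\gamma_j)\big)\to0 .
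\]
\end{theorem}

For instance, if $A=0$, $p=O(n)$ and $\gamma_j=O(1)$, then $\sqrt{n/p}\,(\lambda_j(H)-\gamma_j)\to0$ in probability.

\subsection{The IID case}

Let $P$ be the orthogonal projection of $\bR^d$ onto the $(n-1)$-dimensional space $\{(x_i-x_j)_{i<j}:x\in\bR^n\}$. If the entries in each row are i.i.d.\ and continuous, then $M=0$ and $\Sigma_k=(I_d+nP)/(3d)$. With $A=0$, the system reduces to one equation for $g=S_\mu(z)$:
\[
-\frac1g=z+1-\frac{n^2-1}{3d+(n+1)pg}-\frac{d-n+1}{3d+pg}.
\]
When $p/n\to\theta\in(0,\infty)$, the two fractions on the right become $2/(3+2\theta g)$ and $1/3$, which gives the law of \cite{BLR}. When $p/d\to\theta\in(0,\infty)$, they become $0$ and $1/(3+\theta g)$, which gives the law of \cite{BES}. The case $p/n\to0$ is included in the next subsection.

\subsection{Semi-circle and other LSDs under symmetry}

We now specialize to the regime of \cite{SB} and to their symmetry condition, which says that $M=0$.

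\medskip
\noindent\textbf{Assumption 2.} $\bP(X_{ki}>X_{kj})=\bP(X_{ki}<X_{kj})$ for all $k,i,j$.
\medskip

For a symmetric $p\times p$ matrix $V=(v_{kl})$ with non-negative entries, put $\sigma_k^2=\sum_lv_{kl}$ and $\sigma_*=\max_k\sigma_k$. By \cite[Theorem 2.1]{AEK}, the equations
\begin{equation}\label{eq:qve}
-1/u_k=z+\sum_lv_{kl}u_l,\qquad k\in[p],
\end{equation}
have a unique solution in $(\bC^+)^p$ for $z\in\bC^+$, and each $u_k$ is the Stieltjes transform of a symmetric probability measure on $[-2\sigma_*,2\sigma_*]$. Let $\nu_V$ be the average of these $p$ measures. Expanding \eqref{eq:qve} in powers of $1/z$ shows that the $2R$-th moment of $\nu_V$ is
\begin{equation}\label{eq:trees}
\mathcal M_R(V)=\sum_{\mathcal T}\ \frac1p\sum_{k:\,\mathrm{vertices}(\mathcal T)\to[p]}\ \prod_{\{a,b\}\in\mathrm{edges}(\mathcal T)}v_{k(a)k(b)},
\end{equation}
where $\mathcal T$ runs over the rooted plane trees with $R$ edges. This formula, and the role of the row sums $\sigma_k^2$ in the semi-circle law, are familiar for Wigner-type matrices \cite{Zhu}. We take $A=0$ and
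\[
W=\sqrt{n/p}\,\big(\bT-D(\bT)\big),\qquad v_{kl}=\frac np\tr(\Sigma_k\Sigma_l).
\]

\begin{theorem}\label{thm:sym}
Suppose Assumptions 1 and 2 hold with $K$ fixed, $p\to\infty$ and $p/n\to0$.
\begin{enumerate}
\item[(a)] $L(\nu^W,\nu_V)\to0$ in probability, and almost surely under the summability condition of Remark~\ref{rem:as}. The matrix $W$ has an LSD if and only if $\mathcal M_R(V)$ converges for every $R$. The LSD is then symmetric and has these limits as its even moments.
\item[(b)] The LSD exists and is the semi-circle law with variance $\sigma^2$ if and only if $p^{-1}\sum_k(\sigma_k^2-\sigma^2)^2\to0$.
\item[(c)] $\max_j|\lambda_j(W)-\kappa\gamma_j|\to0$ in probability, and $\|W\|\le2\sigma_*+o_{\bP}(1)$. If the condition in (b) holds and $\sigma_*\to\sigma$, then $\lambda_p(W)\to2\sigma$ and $\lambda_1(W)\to-2\sigma$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:SB}
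\textbf{Comparison with Shevade and Bhattacharjee \cite{SB}.} Let the entries be independent and satisfy Assumption 2. As in \cite{SB}, let $\bG_{k,i}$ be the covariance matrix of the variables $\bE(\Sg(X_{ki}-X_{kj})\mid X_{ki})$, $j\in[n]$. Signs indexed by disjoint pairs are independent. For distinct $i,j,j'$, the covariance of $\Sg(X_{ki}-X_{kj})$ and $\Sg(X_{ki}-X_{kj'})$ is $\bG_{k,i}(j,j')$. Only $O(n^2)$ terms have further coincidences among the indices, so, uniformly in $k,l$,
\begin{equation}\label{eq:vG}
p\,v_{kl}=4n^{-3}\sum_i\tr(\bG_{k,i}\bG_{l,i})+O(1/n).
\end{equation}
Under the usual bijection between non-crossing pairings $\pi$ and plane trees, their Assumption G2 therefore says that each tree in \eqref{eq:trees} contributes a convergent term, with limit $4^Rg_{2\pi}$ in their notation. Thus part (a) gives their Theorem 1 for $W$ without G1, and only the sum over the trees has to converge. (Their theorem also has a statement about the Hoeffding projection, which we do not use.) Their Assumption 3 or 3A gives $pv_{kl}\to4\gamma_2$ uniformly, where $\gamma_2$ denotes their constant. Part (c) then adds to their Theorem 2 that the extreme eigenvalues converge to the edges of the semi-circle.
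\end{remark}

\subsection{Two examples}

\begin{example}\label{ex:asym}
\textbf{Failure of symmetry changes the limit.} Let $n$ be a power of $2$ and $p$ be even, with $p\to\infty$ and $p/n\to0$. Choose $p/2$ orthogonal vectors in $\{\pm1\}^n$ with sum zero, and use each of them twice as a row of a matrix $(e_{ki})$. Let the $X_{ki}$ be independent Bernoulli variables with means $1/2+ae_{ki}$, where $0<a<1/2$.

Here $\Sg(X_{ki}-X_{kj})=X_{ki}-X_{kj}$. With $c=1/2-2a^2$ we get $\Sigma_k=cP/(n-1)$ and $PM=M$. The matrix $\Theta=M^\top M$ is block diagonal, with $2\times2$ blocks whose entries all equal $2a^2n/(n-1)$. All the $T_{kl}$ with $k\ne l$ have the same variance $(c^2+2c\Theta_{11})/(n-1)$. A formula based on variances, such as \eqref{eq:trees}, would predict a semi-circle law for $W-\bE W$.

Take $A=-\bE(\bT-D(\bT))$, so that $B=-\Theta-c$. The iteration in Theorem~\ref{thm:main}(a) keeps $g_k$ and $h_k$ independent of $k$. Let $Q$ be the upper left block of $-\bL^{-1}$ and let $y=c\tr Q/(n-1)$. Block inversion gives
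\[
-Q^{-1}=z+\frac{y}{1+y}(c+\Theta)+\frac{c\tr(\Theta Q)}{(n-1)(1+y)^2}.
\]
Also $\im Q\succeq(\im z)QQ^*$, so $\|Q\|\le1/\im z$. Let $u_0,u_1$ be the eigenvalues of $\kappa^{-1}Q(z/\kappa)$ on the kernel and the range of $\Theta$. With $\theta_0=0$ and $\theta_1=4a^2$, they satisfy
\[
-1/u_i=z+\tfrac12\sum_{j=0,1}c(c+\theta_i+\theta_j)u_j+o(1).
\]
Up to the error term, this is \eqref{eq:qve} for a $2\times2$ matrix with unequal row sums. By Theorem~\ref{thm:main}(c), the associated measure is the LSD of $W-\bE W$. By \eqref{eq:trees}, its fourth moment exceeds twice the square of its second moment. It is therefore not a semi-circle law.
\end{example}

\begin{example}\label{ex:serial}
\textbf{Serial dependence.} Let $X_{ki}=\varphi_{ki}(Z_{ki})$, where the $\varphi_{ki}$ are arbitrary measurable functions and the rows of $Z$ are independent centered Gaussian vectors whose covariance matrices have condition number at most $K$. Then Assumption 1 holds. This covers stationary Gaussian autoregressions with coefficient $a$, with $K=(1+|a|)^2/(1-|a|)^2$, after adding any trends and applying any rounding or censoring.

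The inequality needed is the spectral gap of the Gaussian Gibbs sampler \cite{Amit}; we recall a proof. Let a row $Z$ have covariance $\Gamma$. In the linear span of its coordinates, let $\pi_i$ be the projection onto $(\Gamma^{-1}Z)_i$. Conditioning on $(Z_j)_{j\ne i}$ acts on the $r$-th Wiener chaos as $(I-\pi_i)^{\otimes r}$, and $I-(I-\pi_i)^{\otimes r}\succeq\pi_i\otimes I^{\otimes(r-1)}$. The operator $\sum_i\pi_i$ has the same spectrum as the correlation matrix of $\Gamma^{-1}Z$, so it is at least $1/K$. This proves the inequality for $Z$. Conditioning on $(X_{kj})_{j\ne i}$ instead can only increase the expected conditional variance.
\end{example}

\subsection{Data-driven estimation of the LSD}

A clustering heuristic for estimating the $\bG_{k,i}$ is proposed in \cite{SB}. The matrix $V$ can in fact be estimated directly, even if no two entries have the same distribution. We use an uncentered form of Sen's variance estimator for U-statistics \cite{Sen}. Put $\hat v_{kk}=0$ and
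\[
\hat v_{kl}=\frac4{pn}\sum_{i=1}^n\Big(\frac1{n-1}\sum_{j\ne i}\Sg(X_{ki}-X_{kj})\Sg(X_{li}-X_{lj})\Big)^2,\qquad k\ne l .
\]
Let $\hat V=(\hat v_{kl})$ and $\hat\sigma_*^2=\max_k\sum_l\hat v_{kl}$.

\begin{cor}\label{cor:est}
Suppose the entries of $X$ are independent, Assumption 2 holds, $p\to\infty$ and $p/n\to0$. Then $L(\nu^W,\nu_{\hat V})\to0$ and $\hat\sigma_*-\sigma_*\to0$ in probability.
\end{cor}

\section{Testing independence}\label{sec:test}

Suppose the columns of $X$ are independent, with unknown and possibly different distributions. We wish to test the hypothesis that the rows are independent. The graphical procedure of \cite{SB} needs a reference matrix simulated from the marginal distributions of the entries. By Corollary~\ref{cor:est}, one can instead plot $F^W$ against the distribution function of $\nu_{\hat V}$. Control of the extreme eigenvalues also gives a formal rule: fix $\eps>0$ and reject when $\|W\|>2\hat\sigma_*+\eps$.

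\begin{cor}\label{cor:test}
Suppose the columns of $X$ are independent, $p\to\infty$ and $p/n\to0$. If the rows are independent and Assumption 2 holds, the probability of rejection tends to $0$. If $\|\bE W\|\to\infty$, it tends to $1$.
\end{cor}

The second statement includes alternatives in which $\bE W$ has only one large eigenvalue. A perturbation of rank one has no effect on an LSD.

\section{Technical details}\label{sec:proofs}

We use the Efron--Stein, Gaussian Poincar\'e and bounded differences inequalities in their standard forms \cite{BLM}. We also use the rank inequality $\sup_x|F^{H}(x)-F^{H'}(x)|\le\operatorname{rank}(H-H')/p$ for Hermitian $p\times p$ matrices \cite[Theorem A.43]{BS}. For a complex random variable, $\Var q=\bE|q-\bE q|^2$. For a matrix, $\im Q=(Q-Q^*)/2\ii$, $|Q|=(Q^*Q)^{1/2}$, and $\|Q\|_F$ is the Frobenius norm. Logarithms and arguments are principal values. Throughout,
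\[
z=x+\ii\eta,\qquad \rho=8K/n,\qquad b=1+\|A\|+|z|,\qquad \phi=\arcsin\frac{\eta}{4b},
\]
so that $\beta=\rho b/\eta^2$ and $\cos\phi\ge3/4$.

\subsection{Proof of Theorem \ref{thm:main}}

We estimate $\tr\log(z-H)$ in two steps. First we replace the $s_k$ by complex Gaussian vectors. Then we interpolate between the Gaussian model and the system \eqref{eq:system}. In this subsection $C$ denotes absolute constants.

\subsubsection{A Poincar\'e inequality for the sign vectors}

Let $\xi_k=\Sigma_k^{1/2}(\omega_k+\ii\omega_k')/\sqrt2$, where the $\omega_k,\omega_k'$ are standard Gaussian vectors in $\bR^d$, independent of each other and of $X$. We regard $s_k$ as a random point of the closed unit ball of $\bR^d$, and $m_k+\xi_k$ as a random point of $\bC^d=\bR^{2d}$. We call these sets their domains. Polynomials have complex coefficients, and polynomials and gradients refer to the real coordinates.

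\begin{lemma}\label{lem:poincare}
We have $\Sigma_k\preceq\rho I_d$. Moreover, let $y=s_k$ or $y=m_k+\xi_k$, and let $r$ be a polynomial of degree at most two.
\begin{enumerate}
\item[(a)] $\Var r(y)\le\rho\,\bE|\nabla r(y)|^2$.
\item[(b)] Suppose $\bE r(y)=1$ and $\rho|\nabla r|^2\le\delta|r|^2$ on the domain of $y$, where $\delta$ is less than a small absolute constant. Then $\bE|r(y)-1|^4\le C\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=s_k$. Obtain $y^i$ by resampling $X_{ki}$ from its conditional law given the rest of the row. The pair $(y,y^i)$ is exchangeable, and Assumption 1 gives
\begin{equation}\label{eq:ES}
\Var f(y)\le\frac K2\sum_i\bE|f(y^i)-f(y)|^2 .
\end{equation}
The vector $\Delta_i=y^i-y$ is supported on the $n-1$ pairs that contain $i$, and $|\Delta_i|^2\le4(n-1)/d=8/n$. Each pair contains two indices. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:star}
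\frac K2\sum_i|u^\top\Delta_i|^2\le\rho|u|^2\qquad\text{for all }u\in\bC^d .
\end{equation}
Since $r$ is quadratic, $r(y^i)-r(y)=\frac12(\nabla r(y)+\nabla r(y^i))^\top\Delta_i$. For any non-negative symmetric function $\Omega$ of $(y,y^i)$, exchangeability therefore gives
\begin{equation}\label{eq:exch}
\bE\big[\Omega\,|r(y^i)-r(y)|^2\big]\le\bE\big[\Omega\,|\nabla r(y)^\top\Delta_i|^2\big].
\end{equation}
Taking $\Omega=1$ and using \eqref{eq:ES} and \eqref{eq:star} proves (a) for $s_k$. Linear $r$ give $\Sigma_k\preceq\rho I_d$, and then (a) for $m_k+\xi_k$ is the Gaussian Poincar\'e inequality.

For (b), put $U=|r(y)-1|$. Part (a) gives $\bE U^2\le\delta(1+\bE U^2)$, so $\bE U^2\le2\delta$. Let $y=s_k$ and $U_i=|r(y^i)-1|$. As $|\Delta_i|^2\le\rho$, Gronwall's inequality on the segment from $y$ to $y^i$ gives $U_i\le U+2\sqrt\delta\,|r(y)|$. Use \eqref{eq:ES}, then \eqref{eq:exch} with $\Omega=(U+U_i)^2$, and then \eqref{eq:star}. This yields
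\[
\Var(U^2)\le4\rho\,\bE\big[(U+\sqrt\delta\,|r|)^2|\nabla r|^2\big]\le C\delta\big(\delta+\bE U^2+\bE U^4\big).
\]
In the Gaussian case the same bound follows from the Gaussian Poincar\'e inequality. For small $\delta$ the last term can be absorbed, which proves (b).
\end{proof}

\subsubsection{Replacement of the sign vectors}

For $I\subset[p]$, let $y_k=s_k$ if $k\in I$ and $y_k=m_k+\xi_k$ otherwise. Let $Y$ have columns $y_k$. Let $D_I$ be diagonal, with $k$-th entry $|y_k|^2$ if $k\in I$ and $\bE|s_k|^2$ otherwise. Define
\[
H_I=A-D_I+Y^*Y,\qquad G=G_I=(H_I-z)^{-1},\qquad \ell_I(z)=\tr\log(z-H_I).
\]
Then $H_{[p]}=H$ and $H_\emptyset=B+Y^*Y$. We write $\bE_k$, $\Var_k$ and $\nabla_k$ for operations on $y_k$ with the other columns fixed. The pointwise bounds below hold on the whole domain of $y_k$.

Put $\Lambda=|H_I-x|+b$. Since $\|A-D_I-x\|\le b$, we have
\[
H_I-x\succeq-b,\qquad Y^*Y\preceq\Lambda,\qquad I_p\preceq\Lambda,\qquad \Lambda|G|^2\preceq2b/\eta^2 .
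\]
Let $e_k$ be the $k$-th basis vector. When $y_k$ varies by $dy$, for any matrix $Q$,
\[
\tr(Q\,dH_I)=(YQ^*e_k)^*dy+dy^*\,YQe_k-2\cdot\mathbf 1_{k\in I}\,Q_{kk}\,y_k^\top dy .
\]
If $Q$ is a function of $H_I$, each of $|YQ^*e_k|^2$, $|YQe_k|^2$ and $|Q_{kk}|^2$ is at most $(\Lambda|Q|^2)_{kk}$. Now $d\ell_I=-\tr(G\,dH_I)$ and $d\im\ell_I=-\tr(\eta|G|^2dH_I)$. Therefore
\begin{equation}\label{eq:grad}
|\nabla_k\ell_I|^2\le C(\Lambda|G|^2)_{kk}\le C\beta/\rho,\qquad |\nabla_k\im\ell_I|^2\le C\eta^2(\Lambda|G|^4)_{kk}.
\end{equation}

Let $H^{(k)}$ be $H_I$ without its $k$-th row and column, and let $c_k$ be the $k$-th column of $H_I$ without its diagonal entry. By Schur's formula,
\begin{equation}\label{eq:schur}
\begin{gathered}
\ell_I=\tr\log(z-H^{(k)})+\log q_k,\\
q_k=-1/G_{kk}=z-(H_I)_{kk}+c_k^*(H^{(k)}-z)^{-1}c_k\in\bC^+ .
\end{gathered}
\end{equation}
The branches agree, as one sees by letting $z\to\ii\infty$. The function $q_k$ is a polynomial of degree at most two in $y_k$. Its mean $q_k^\circ=\bE_kq_k$ is the same whether or not $k\in I$, because in both cases $\bE y_k=m_k$, $\bE y_ky_k^*=m_km_k^\top+\Sigma_k$ and $\bE(H_I)_{kk}=A_{kk}$.

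\begin{lemma}\label{lem:swap}
For all $I$ and $k$, we have $|\bE\ell_{I\cup\{k\}}-\bE\ell_{I\setminus\{k\}}|\le C\beta$ and $\Var\ell_I\le Cp\beta$.
\end{lemma}

\begin{proof}
For $u\ge-b$,
\[
\eta\cos\phi+u\sin\phi\ge(3b+u)\sin\phi\ge(|u|+b)\sin\phi .
\]
Applied to the eigenvalues $u$ of $H_I-x$, this gives $\im(e^{\ii\phi}G)\succeq\frac{\eta}{4b}\Lambda|G|^2$. Hence
\[
\psi:=\im(e^{-\ii\phi}q_k)=|q_k|^2\im(e^{\ii\phi}G_{kk})\ge\frac{\eta}{4b}|q_k|^2(\Lambda|G|^2)_{kk}\ge\frac\eta4 .
\]
Since $\nabla_kq_k=q_k\nabla_k\ell_I$, Lemma~\ref{lem:poincare}(a) and \eqref{eq:grad} show that $\Var_kq_k\le C\beta\eta\,\bE_k\psi$.

For $0\le t\le1$, the point $q(t)=(1-t)q_k^\circ+tq_k$ has modulus at least $(1-t)\bE_k\psi+t\psi$. Thus $|q(t)|^2\ge(1-t)(\eta/4)\bE_k\psi$. Insert this bound in the identities
\[
\log q_k-\log q_k^\circ=(q_k-q_k^\circ)\int_0^1\frac{dt}{q(t)}=\frac{q_k-q_k^\circ}{q_k^\circ}-(q_k-q_k^\circ)^2\int_0^1\frac{(1-t)\,dt}{q(t)^2}.
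\]
We obtain
\[
\bE_k|\log q_k-\log q_k^\circ|^2+|\bE_k\log q_k-\log q_k^\circ|\le\frac{20\Var_kq_k}{\eta\,\bE_k\psi}\le C\beta .
\]
The first claim follows from \eqref{eq:schur}. The second follows from \eqref{eq:schur} and the Efron--Stein inequality over the independent columns of $Y$.
\end{proof}

\subsubsection{Solution of the system}

We use the following fixed point theorem.

\begin{lemma}[Earle and Hamilton \cite{EH}]\label{lem:EH}
A holomorphic map of a bounded domain in $\bC^m$ into a compact subset of that domain has a unique fixed point. Its iterates converge to this point from every starting point.
\end{lemma}

By Montel's theorem the convergence is locally uniform, so the powers of the Jacobian at the fixed point tend to zero. The implicit function theorem therefore applies. The fixed point depends smoothly, or holomorphically, on a parameter whenever the map does.

For $\alpha\in\bC^+$, and with $\xi=(\xi_1,\dots,\xi_p)$, put
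\[
\cZ=\begin{pmatrix}\alpha^{-1}(z-B)&M^\top\\ M&\alpha I_d\end{pmatrix},\qquad \Xi=\begin{pmatrix}0&\xi^*\\ \xi&0\end{pmatrix}.
\]
Call $\alpha$ \emph{admissible} if the least eigenvalue $\eta_0$ of $\im\cZ$ is positive. Every $\alpha$ with sufficiently small positive argument is admissible. Since $\|x-B\|\le b$, the choice
\begin{equation}\label{eq:alpha}
\alpha=\sqrt b\,e^{\ii\phi}\quad\text{gives}\quad\eta_0\ge\frac{\eta}{4\sqrt b},\qquad \frac{\rho}{\eta_0^2}\le16\beta .
\end{equation}
For $k\in[p]$, let $P_k=e_ke_k^\top\oplus0$ and $P_{p+k}=0\oplus\Sigma_k$. For admissible $\alpha$, $t\in[0,1]$ and $w\in\bC^{2p}$, define
\[
\cL_t(w)=\cZ+\sqrt t\,\Xi+(1-t)\sum_{k=1}^p\big(w_{p+k}P_k+w_kP_{p+k}\big),\qquad \cG=-\cL_t(w)^{-1},
\]
and put $\hat w_a=\tr(P_a\cG)$ and $\cF_t(w)=(\bE\hat w_a)_{a\in[2p]}$. We shall repeatedly use the identity
\begin{equation}\label{eq:ward}
\im\cG=\cG\,(\im\cL_t)\,\cG^* .
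\end{equation}

If $\delta>0$ is small and $\im w_a>-\delta$ for all $a$, then $\im\cL_t\succeq\eta_0/2$. Consequently $\im\hat w_a\ge0$ and $|\hat w_a|\le2\tr(P_a)/\eta_0$. So Lemma~\ref{lem:EH} applies to $\cF_t$ on the domain $\{\im w_a>-\delta,\ |w_a|<R\text{ for all }a\}$ for every large $R$. It follows that $\cF_t$ has a unique fixed point $w(t)$ with non-negative imaginary parts. This point is smooth in $t\in(0,1)$. By compactness and uniqueness, it is continuous on $[0,1]$.

With $\mathcal U=\alpha^{-1/2}I_p\oplus\alpha^{1/2}I_d$, we have $\cL_0(\alpha g,\alpha^{-1}h)=\mathcal U\bL\,\mathcal U$. Thus the substitution $w=(\alpha g,\alpha^{-1}h)$ turns $\cF_0$ into the map defined by \eqref{eq:system}, which does not involve $\alpha$. The iteration from zero therefore converges to a solution $(g,h)$ such that $w(0)=(\alpha g,\alpha^{-1}h)$ for every admissible $\alpha$. This solution is holomorphic in $z$. Letting $\arg\alpha\to0$ gives $\im g_k\ge0$ and $\im h_k\ge0$.

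For any solution with non-negative imaginary parts, the identity \eqref{eq:ward} for $\bL$ gives
\begin{equation}\label{eq:pos}
\im g_k\ge\eta|g_k|^2,\qquad \im h_k\ge(\im g_k)\,\big\|P_{p+k}^{1/2}\bL^{-1}P_{p+k}^{1/2}\big\|_F^2 .
\end{equation}
Our solution has $g_k\ne0$, since $\im\cG$ is positive definite. Hence $\im g_k>0$. Conversely, take any solution as in Theorem~\ref{thm:main}(a). By \eqref{eq:pos}, each $h_k$ either vanishes or lies in $\bC^+$. So $(\alpha g,\alpha^{-1}h)$ has non-negative imaginary parts when $\arg\alpha$ is small, and it must equal $w(0)$. This proves existence and uniqueness.

\subsubsection{The Gaussian model}

Define
\[
\Psi_t(w)=\bE\tr\log\cL_t(w)+(1-t)\sum_{k=1}^pw_kw_{p+k},\qquad \Phi(z)=\Psi_0(w(0))-(d-p)\log\alpha .
\]

\begin{lemma}\label{lem:gauss}
For every admissible $\alpha$, we have $|\bE\ell_\emptyset(z)-\Phi(z)|\le Cp(\rho/\eta_0^2)^{3/2}$. This holds in any dimensions, for any real symmetric $B$, real $M$, and real covariance matrices $\Sigma_k\preceq\rho I_d$.
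\end{lemma}

\begin{proof}
By Schur's formula, $\tr\log(\cZ+\Xi)=\ell_\emptyset+(d-p)\log\alpha$. The branches agree because both sides are continuous in $Y=M+\xi$ and are equal at $Y=0$. So the quantity to be bounded is $\Psi_1(w(1))-\Psi_0(w(0))$.

The equation $w=\cF_t(w)$ implies that the gradient of $\Psi_t$ vanishes at $w(t)$. We have $\bE\xi_k\xi_k^*=\Sigma_k$, $\bE\xi_k\xi_k^\top=0$ and $d\cG=\cG\,(d\cL_t)\,\cG$. Gaussian integration by parts therefore gives
\[
\bE\tr(\cG\Xi)=2\sqrt t\sum_k\bE(\hat w_k\hat w_{p+k}).
\]
Writing $w=w(t)$, so that $\bE\hat w_a=w_a$, we find
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Psi_t(w(t))=-\frac{\bE\tr(\cG\Xi)}{2\sqrt t}+\sum_kw_kw_{p+k}=-\sum_k\bE\big[(\hat w_k-w_k)(\hat w_{p+k}-w_{p+k})\big].
\end{equation}

At $w(t)$ we have $\im\cL_t\succeq\eta_0$ and $\|\cG\|\le1/\eta_0$. Also $d\hat w_a=\sqrt t\,\tr(\cG P_a\cG\,d\Xi)$. The Gaussian Poincar\'e inequality and \eqref{eq:ward} give
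\[
\Var\hat w_a\le C\rho\,\bE\|\cG P_a\cG\|_F^2\le C\rho\,\eta_0^{-2}\|P_a\|\,\bE\tr(P_a\cG\cG^*)\le C\rho\,\eta_0^{-3}\|P_a\|\im w_a .
\]
By \eqref{eq:ward} again, $\im\hat w_k\ge(1-t)(\im w_{p+k})|\hat w_k|^2$. Hence $(1-t)\im\hat w_k\im w_{p+k}\le1$, and taking expectations gives $(1-t)\im w_k\im w_{p+k}\le1$. Since $\|P_k\|\|P_{p+k}\|\le\rho$, each summand on the right of \eqref{eq:deriv} has modulus at most $C\rho^{3/2}\eta_0^{-3}(1-t)^{-1/2}$. Integration over $t$ finishes the proof.
\end{proof}

We now construct $\mu$, keeping $p$ and $n$ fixed. For $N\ge1$, form the Gaussian model with $B\otimes I_N$ and $M\otimes I_N$ in place of $B$ and $M$, in which each of the $N$ columns that correspond to $k$ has covariance $\Sigma_k\otimes I_N/N$. Repeating each coordinate of $w(0)$ $N$ times gives its fixed point at $t=0$. Thus $\Phi$ becomes $N\Phi$, $\rho$ becomes $\rho/N$, and $\eta_0$ is unchanged. If $\mu_N$ is the expected ESD of this model, Lemma~\ref{lem:gauss} gives
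\[
\int\log(z-\lambda)\,\mu_N(d\lambda)\to\Phi(z)/p\qquad(N\to\infty).
\]
In particular, $\Phi$ does not depend on $\alpha$.

In the enlarged model, $\bE\tr(\xi^*\xi)^2$ is a sum of $pN$ terms of size $O(1)$ and $O(N^2)$ terms of size $O(1/N)$. By the triangle inequality for the Schatten $4$-norm, $\bE\tr(Y^*Y)^2=O(N)$. So the second moments of the $\mu_N$ are bounded. The sequence is tight, and every limit point $\mu$ satisfies
\begin{equation}\label{eq:Phi}
p\int\log(z-\lambda)\,\mu(d\lambda)=\Phi(z).
\end{equation}
Differentiate in $z$ with $\alpha$ locally fixed. As the gradient of $\Psi_0$ vanishes at $w(0)$, we get $\Phi'(z)=-\sum_kg_k$. Hence $S_\mu=p^{-1}\sum_kg_k$, and $\mu_N\to\mu$. This completes the proof of part (a).

\subsubsection{Proof of parts (b) and (c)}

Put $\cE_I=\ell_I-\Phi$. Lemmas~\ref{lem:swap} and~\ref{lem:gauss}, with \eqref{eq:alpha}, give for all $I$
\begin{equation}\label{eq:key}
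|\bE\cE_\emptyset|\le Cp\beta^{3/2},\qquad |\bE\cE_I|\le Cp(\beta+\beta^{3/2}),\qquad \Var\cE_I\le Cp\beta .
\end{equation}
We have $S_{\nu^H}-S_\mu=-\cE_{[p]}'/p$. If $\beta\le1$, part (b) follows from Cauchy's formula on the circle of radius $\eta/2$ about $z$, on which $\beta$ changes by a bounded factor. If $\beta>1$, it follows from $|S_{\nu^H}-S_\mu|\le2/\eta$.

For (c), note that $\bE(\bT-D(\bT))=M^\top M-D(M^\top M)$ has trace norm at most $2p$. Replacing by zero the eigenvalues of $A$ of modulus greater than $1/\eps$ is therefore a perturbation of rank at most $2p\eps$. It changes $F^H$ by at most $2\eps$. The same is true of the distribution function of each $\mu_N$, and hence of the distribution function $F$ of $\mu$. So we may assume that $\|A\|\le1/\eps$.

Let $\bar F=\bE F^H$, $\delta=\eps/\kappa$ and $\eta=\eps^2/\kappa$. For $|x|\le5/\eps$,
\[
\beta(x+\ii\eta)\le\frac{64K}{\min(n,p)\,\eps^5}\le64\eps .
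\]
If $\mathcal C$ is a standard Cauchy variable, then $\im\log(x+\ii\eta-\lambda)=\pi\,\bP(\lambda+\eta\,\mathcal C>x)$ and $\bP(|\eta\,\mathcal C|>\delta)\le\eps$. Thus \eqref{eq:Phi} and \eqref{eq:key} imply, for $|x|\le5/\eps$,
\[
\bar F(x-\delta)\le F(x+\delta)+C\eps,\qquad F(x-\delta)\le\bar F(x+\delta)+C\eps .
\]
Since $-2/\eps\preceq H\preceq\bT+1/\eps$, $\bT\succeq0$ and $\tr\bT\le p$, we have $\bar F(-4/\eps)=0$ and $\bar F(4/\eps)\ge1-\eps$. By monotonicity, the two inequalities extend to all $x$ with a larger $C$. After scaling by $\kappa$, the L\'evy distance between $\bar F$ and $F$ is therefore at most $C\eps$.

Finally, changing one row of $X$ changes $F^H$ by at most $2/p$. The bounded differences inequality gives $\bP(|F^H(x)-\bar F(x)|>\eps)\le2e^{-p\eps^2/2}$, and the same holds for left limits. Choose $O(1/\eps)$ points such that $\bar F$ increases by at most $\eps$ on each complementary open interval. A union bound over these points gives $\sup_x|F^H(x)-\bar F(x)|\le2\eps$ outside an event of probability at most $C\eps^{-1}e^{-p\eps^2/2}$. This completes the proof of Theorem~\ref{thm:main}.\qed

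\subsection{Proof of Theorem \ref{thm:eig}}

On the scale $\tau$, the estimate \eqref{eq:key} counts eigenvalues up to an error $O(1)$. We show that the error is $o(1)$ wherever $\mu$ has little mass.

Let $x_0=x_0(p)$ be non-random and let $\tau=\tau(x_0)$. Let $\tilde\lambda_j$ and $\tilde\mu$ be the images of $\lambda_j(H)$ and $\mu$ under $\lambda\mapsto(\lambda-x_0)/\tau$. For a fixed smooth real function $f$ whose derivative has compact support, put
\[
N_f=\sum_jf(\tilde\lambda_j)-p\int f\,d\tilde\mu .
\]

\begin{lemma}\label{lem:count}
As $p\to\infty$, we have $\|N_f\|_2=O(1)$. If $\tilde\mu(J)\to0$ for a fixed open interval $J$ containing the support of $f'$, then $\|N_f\|_2\to0$.
\end{lemma}

\begin{proof}
Write $z=x_0+\tau\zeta$, with $\zeta=u+\ii v$ in a fixed bounded subset of $\bC^+$, and regard $\cE_I$ as a function of $\zeta$. Constants may now depend on $K$, $f$ and $J$, but not on $v$, $p$ or $I$. The definition of $\tau$ and \eqref{eq:key} give
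\begin{equation}\label{eq:scale}
\frac\rho\tau+\frac{\rho b}{\tau^2}\le\frac Cp,\qquad \beta\le\frac{C}{pv^2},\qquad \|\cE_I(\zeta)\|_2\le Cv^{-3}.
\end{equation}

\medskip\noindent\textbf{Step 1: moving away from the real axis.} For $0<v\le1$, let
\[
\chi(v)=\frac1\pi\int f'(u)\im\cE_{[p]}(u+\ii v)\,du .
\]
As $v\downarrow0$, the bounded function $\pi^{-1}\im\log(z-\lambda)$ tends to the indicator of $\lambda>x_0+\tau u$, except at one value of $u$. Hence $\chi(0+)=N_f$. Using $\partial_v\cE_{[p]}=\ii\,\partial_u\cE_{[p]}$ and integrating by parts in $u$, we get $\|\chi^{(m)}(v)\|_2\le Cv^{-3}$ for $0\le m\le5$. Start with $m=5$ and integrate four times from $v=1$. This bounds $\chi^{(4)},\chi^{(3)},\chi'',\chi'$ in $L^2$ by constant multiples of $v^{-2}$, $v^{-1}$, $\log(2/v)$ and $1$, respectively. Therefore
\begin{equation}\label{eq:smooth}
\|N_f-\chi(v)\|_2\le Cv .
\end{equation}
Taking $v=1$ proves the first claim.

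From now on, assume $\tilde\mu(J)\to0$. Fix $v\in(0,1]$, let $u$ range over the support of $f'$, and take $p$ large depending on $v$.

\medskip\noindent\textbf{Step 2: a resolvent bound independent of $v$.} Put $a_k(I)=1+\bE(|\tau G_I|^4)_{kk}$. By partial fractions, $|\lambda-\zeta|^{-4}$ is a linear combination of $(\lambda-\zeta)^{-1}$, $(\lambda-\zeta)^{-2}$ and their conjugates, with coefficients depending only on $v$. By \eqref{eq:scale} and Cauchy's formula, the first two derivatives of $\bE\cE_I$ are $O_v(1)$. So, uniformly in $I$ and $u$,
\begin{equation}\label{eq:avg}
\frac1p\sum_ka_k(I)=1+\int\frac{\tilde\mu(d\lambda)}{|\lambda-\zeta|^4}+O_v(1/p)\le C+v^{-4}\tilde\mu(J)+O_v(1/p)\le C .
\end{equation}

\medskip\noindent\textbf{Step 3: the effect of one row.} Let $r=q_k/q_k^\circ$. Then $\bE_kr=1$ and
\[
\nabla_kr=r\nabla_k\ell_I=\nabla_k\ell_I+(r-1)\nabla_k\ell_I .
\]
By \eqref{eq:grad} and Lemma~\ref{lem:poincare}(b), $\bE|r-1|^4\le C\beta^2$. Consequently $\rho\,\bE|(r-1)\nabla_k\ell_I|^2\le C\beta^2$. For large $p$ we have $\beta^2\le v^2/p$. Next, $|H_I-x|\,|G|\preceq1$ and \eqref{eq:scale} give
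\[
\rho\Lambda|G|^2\preceq\frac Cp\big(1+|\tau G|^4\big),\qquad \rho\eta^2\Lambda|G|^4\preceq\frac{Cv^2}p\big(1+|\tau G|^4\big).
\]
Apply Lemma~\ref{lem:poincare}(a) to $r$ and to $\im r$, and use \eqref{eq:grad}. The result is
\[
\bE|r-1|^2\le\frac{Ca_k(I)}p,\qquad \bE(\im r)^2\le\frac{Cv^2a_k(I)}p,\qquad \bE|r-1|^4\le\frac{Cv^2}{p}.
\]
Considering the cases $|r-1|\le1/2$ and $|r-1|>1/2$ separately shows that
\[
|\arg r-\im r|\le C\big(|r-1|\,|\im r|+|r-1|^4\big),\qquad (\arg r)^2\le C\big((\im r)^2+|r-1|^4\big).
\]
Since $\bE\im r=0$, we conclude that
\begin{equation}\label{eq:arg}
|\bE\arg r|\le Cv\,a_k(I)/p,\qquad \bE(\arg r)^2\le Cv^2a_k(I)/p .
\end{equation}

\medskip\noindent\textbf{Step 4: summing over the rows.} Both $q_k$ and $q_k^\circ$ lie in $\bC^+$, so $\arg r=\arg q_k-\arg q_k^\circ$. By \eqref{eq:schur}, $\im\ell_I-\arg r$ depends neither on $y_k$ nor on whether $k\in I$. The Efron--Stein inequality, \eqref{eq:arg} and \eqref{eq:avg} give $\Var(\im\ell_{[p]})\le Cv^2$.

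For the mean, let $I_t$ be an independent random set that contains each $k$ independently with probability $t$. The polynomial $e(t)=\bE\im\ell_{I_t}$ satisfies
\[
e'(t)=\sum_k\bE\big(\im\ell_{I_t\cup\{k\}}-\im\ell_{I_t\setminus\{k\}}\big).
\]
Also $\bE a_k(I_t)=t\,\bE a_k(I_t\cup\{k\})+(1-t)\,\bE a_k(I_t\setminus\{k\})$. Hence \eqref{eq:arg} and \eqref{eq:avg} give $|e'(t)|\le Cv/(t(1-t))$. Lemma~\ref{lem:swap} gives the second bound $|e'(t)|\le Cp\beta\le Cv^{-2}$. Integrating the smaller of the two, we get $|e(1)-e(0)|\le Cv\log(2/v)$.

By \eqref{eq:key}, $|\bE\cE_\emptyset|\le Cp^{-1/2}v^{-3}\to0$. Altogether, $\limsup_p\|\chi(v)\|_2\le Cv\log(2/v)$. Combine this with \eqref{eq:smooth} and let $v\to0$.
\end{proof}

To prove the theorem, take any sequence $j=j(p)$ and put $x_0=\gamma_j$. Then $p\,\tilde\mu((-\infty,0])\ge j-1/2$. Let $\mathcal N$ be the number of indices $l$ with $\tilde\lambda_l\le\eps$, and let $J=(0,\eps/2)$. By passing to subsequences, we may assume that $\tilde\mu(J)\to c\ge0$. Let $f$ decrease smoothly from $1$ to $0$, with $f'$ supported in $J$ if $c=0$, and in $(\eps/2,\eps)$ if $c>0$. Then $\mathcal N\ge\sum_lf(\tilde\lambda_l)$, and Lemma~\ref{lem:count} gives
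\[
\mathcal N\ge
\begin{cases}
j-1/2-o_{\bP}(1),&c=0,\\
j-1/2+cp/2-O_{\bP}(1),&c>0.
\end{cases}
\]
Since $\mathcal N$ is an integer, $\bP(\tilde\lambda_j\le\eps)=\bP(\mathcal N\ge j)\to1$. We also have $p\,\tilde\mu([0,\infty))\ge p-j+1/2$, and the reflected argument gives $\bP(\tilde\lambda_j\ge-\eps)\to1$. This completes the proof of Theorem~\ref{thm:eig}.\qed

\subsection{Proof of Theorem \ref{thm:sym}}

Since $\tr\Sigma_k\le1$ and $\Sigma_l\preceq\rho I_d$, we have $0\le v_{kl}\le8K/p$. By passing to subsequences, we may assume that $\sigma_*$ converges. Fix $a>\lim\sigma_*$. With $M=0$ and $A=0$, the system \eqref{eq:system} shows that $\tilde g_k(z)=\kappa^{-1}g_k(z/\kappa)$ solves
\begin{equation}\label{eq:tg}
-1/\tilde g_k=z+\kappa\tr\big[\Sigma_k\Gamma(I_d+\Gamma)^{-1}\big],\qquad \Gamma=\kappa\sum_l\tilde g_l\Sigma_l .
\end{equation}
On the polydisc $\max_l|\tilde g_l|<1/a$ we have $\|\Gamma\|=O(\sqrt{p/n})$. There, the right side of the first equation in \eqref{eq:tg} equals
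\[
z+\sum_lv_{kl}\tilde g_l+O\big(\sqrt{p/n}\big).
\]
For $|z|>2a$ and large $p$, its modulus exceeds $a$ by a fixed amount. Lemma~\ref{lem:EH} then gives a unique solution in the polydisc. This solution is holomorphic on $|z|>2a$, and by uniqueness it is real for real $z$. By \eqref{eq:pos} we have $|\tilde g_k(z)|\le1/\im z$, so it coincides with $\tilde g(z)$ when $\im z>2a$. Analytic continuation and Stieltjes inversion show that $\mu^{[\kappa]}$ is supported in $[-2a,2a]$.

For $\im z>2a$, subtracting \eqref{eq:qve} from \eqref{eq:tg} gives
\[
\max_k|\tilde g_k-u_k|\le\tfrac14\max_k|\tilde g_k-u_k|+O\big(\sqrt{p/n}\big).
\]
The measures $\mu^{[\kappa]}$ and $\nu_V$ have uniformly bounded supports, so $L(\mu^{[\kappa]},\nu_V)\to0$. For such measures, weak convergence is equivalent to convergence of moments. Part (a) now follows from Theorem~\ref{thm:main}(c).

For (b), note that $\mathcal M_1(V)=p^{-1}\sum_k\sigma_k^2$ and $\mathcal M_2(V)=2p^{-1}\sum_k\sigma_k^4$. If the LSD is semi-circular with variance $\sigma^2$, these tend to $\sigma^2$ and $2\sigma^4$, which gives the stated condition. Conversely, assume the condition. In \eqref{eq:trees}, summing over the label of a leaf produces a factor $\sigma_k^2$, where $k$ is the label of its neighbour. Since $v_{kl}\le8K/p$, replacing this factor by $\sigma^2$ costs $O(p^{-1}\sum_k|\sigma_k^2-\sigma^2|)=o(1)$. By induction, each tree contributes $\sigma^{2R}+o(1)$. The number of trees is the $R$-th Catalan number, so the limit is semi-circular.

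For (c), the points $\kappa\gamma_j$ lie in $[-2a,2a]$, and so $\kappa\tau(\gamma_j)\to1$ uniformly in $j$. Divide $[-2a,2a]$ into finitely many intervals of length at most $\eps$. For each interval, apply Theorem~\ref{thm:eig} to the first and the last index $j$, if any, for which $\kappa\gamma_j$ lies in it. By monotonicity in $j$, we get $\max_j|\lambda_j(W)-\kappa\gamma_j|\le2\eps$ with probability tending to one. As $a>\lim\sigma_*$ was arbitrary, $\|W\|\le2\sigma_*+o_{\bP}(1)$. Under the condition in (b), the LSD puts positive mass on every neighbourhood of $\pm2\sigma$, which gives the last assertion.\qed

\subsection{Proofs of Corollaries \ref{cor:est} and \ref{cor:test}}

Let the entries be independent and satisfy Assumption 2. Expand the square in the definition of $\hat v_{kl}$ and use the independence of rows $k\ne l$. By \eqref{eq:vG}, we get $p\,\bE\hat v_{kl}=pv_{kl}+O(1/n)$. Changing one column of $X$ changes $p\hat v_{kl}$ by $O(1/n)$. The bounded differences inequality and a union bound over at most $n^2$ pairs give $\max_{k\ne l}p|\hat v_{kl}-v_{kl}|\to0$ in probability.

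All entries of $V$ and $\hat V$ are at most $8/p$, so the diagonal entries are negligible in the row sums and in \eqref{eq:trees}. Hence $\hat\sigma_*-\sigma_*\to0$ and $\mathcal M_R(\hat V)-\mathcal M_R(V)\to0$ in probability, for each $R$. The supports are uniformly bounded, so $L(\nu_{\hat V},\nu_V)\to0$ in probability. Together with Theorem~\ref{thm:sym}(a) and (c), this proves Corollary~\ref{cor:est} and the first statement of Corollary~\ref{cor:test}.

Now assume only that the columns are independent. Put $\lambda=\|\bE(\bT-D(\bT))\|$ and choose a unit vector $u$ with $|u^\top\bE(\bT-D(\bT))u|=\lambda$. Then $u^\top(\bT-D(\bT))u=d^{-1}\sum_{i<j}\psi_{ij}$, where
\[
\psi_{ij}=\Big(\sum_ku_k\Sg(X_{ki}-X_{kj})\Big)^2-\sum_ku_k^2\Sg(X_{ki}-X_{kj})^2\in[-1,p].
\]
In particular $\psi_{ij}^2\le p(\psi_{ij}+1)+1$. Terms indexed by disjoint pairs are independent, and each pair meets fewer than $2n$ pairs. Therefore, for $p\le n$,
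\[
\Var(u^\top Wu)\le\frac np\cdot\frac{2n}{d^2}\sum_{i<j}\bE\psi_{ij}^2\le C(1+\lambda)\le C\big(1+\|\bE W\|\big).
\]
If $\|\bE W\|\to\infty$, Chebyshev's inequality gives $\|W\|\to\infty$ in probability. Since $\hat\sigma_*\le2$ always, the test rejects with probability tending to one.\qed

\end{document}
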